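# Level spacings in the discrete spectrum of dense partially random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense partially random graph is built on a $d$-dimensional torus of $N$ vertices by joining pairs independently, with one probability inside a macroscopic box-shaped neighbourhood and another outside it. Its spectrum consists of a semicircle and of a discrete part inherited from the ordered substrate. We ask whether the spacings of the discrete part remember that order, and find that the answer depends on the dimension. The two probabilities are taken fixed, different, and strictly between 0 and 1. For $d\ge2$, let $\Lambda$ exceed the edge of the semicircle by at least a fixed factor, with $\Lambda=o(\sqrt N(\log N)^{(d-1)/2})$. We prove that the spacing ratios of the eigenvalues above $\Lambda$ have the limiting empirical distribution of the Gaussian Orthogonal Ensemble. For the ring, with a neighbourhood of rational relative size, we prove that the discrete part does not have these statistics, because doublets survive in it.

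## I. Introduction

The spacings between consecutive eigenvalues are a standard test of order. A system with symmetries has degenerate levels. A strongly disordered one has levels that repel each other as in the Gaussian Orthogonal Ensemble (GOE). Small world graphs [1] mix order and disorder, so either behaviour is conceivable for them.

Risau-Gusman [2] introduced a dense version of these graphs, the dense partially random graphs (DPRGs), in every dimension $d$. From the moments of the adjacency matrix he found a spectrum with two parts. One is a semicircle, due to the disorder. The other is a discrete part lying outside it, which to first order is a rescaled copy of the spectrum of the substrate. Because the neighbourhoods have sharp boundaries, the number of eigenvalues in the discrete part diverges. He also noted that their degeneracy is lifted in finite graphs.

In this article we ask how far this lifting goes. Does the disorder only split the multiplets of the substrate, or does it mix them until the discrete part looks locally like the GOE?

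A rough argument shows that the model is marginal. The disorder has matrix elements of order one between plane waves. At heights of order $\sqrt N$ outside the semicircle, the mean spacing is of order $(\log N)^{1-d}$. The ring therefore sits at the threshold for level mixing of the Rosenzweig–Porter model [3], and higher dimensions exceed that threshold only by a power of $\log N$.

We prove that this logarithm decides the question, for fixed edge probabilities that are different and lie in $(0,1)$. Away from the edge of the semicircle, the discrete part has GOE spacing ratios for every $d\ge2$. It does not have them on a ring whose neighbourhood has rational relative size. The published results known to us, reviewed in Section III F, do not reach this regime.

Section II defines the model and states the results, and Section III proves them. Section IV lists what remains open. A result on logarithmic gases is proved in the Appendix.

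## II. The model

The vertices are the points of $(\mathbb Z/n\mathbb Z)^d$, with $n$ odd and $N=n^d$. Fix $\gamma_1,\dots,\gamma_d\in(0,1)$, put $\gamma=\prod_l\gamma_l$, and take odd integers $k_l=\gamma_ln+O(1)$. Two distinct vertices are *neighbours* if their cyclic distance in direction $l$ is less than $k_l/2$ for every $l$. Neighbours are joined with probability $p_1$ and other pairs with probability $p_2$, all independently. Throughout, $d$, $p_1$ and $p_2$ are fixed, with
$$0<p_1,p_2<1,\qquad p_1\ne p_2 .$$

Let $A$ be the adjacency matrix, $\lambda_1\ge\dots\ge\lambda_N$ its eigenvalues, and $R(y)$ the number of them above $y$. Two scales will appear:
$$\sigma=2\sqrt{N[\gamma p_1(1-p_1)+(1-\gamma)p_2(1-p_2)]},\qquad \lambda_*=\sqrt N\,(\log N)^{(d-1)/2}.$$
The first is the edge of the semicircle found in Ref. [2].

We describe spacings through their ratios [4], which need no unfolding. The *shape* of a monotone sequence $x_i,\dots,x_{i+m}$ is the vector $(s_1,\dots,s_m)$ of its $m$ spacings divided by their sum. For a continuous function $F$ on the closed simplex, let $F_i$ be its value at this shape, with $F_i=0$ if the shape is undefined. Let $\langle F\rangle$ be the limit of $\mathbb E\,K^{-1}\sum_iF_i$ for the eigenvalues of a $K\times K$ GOE matrix.

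We say that the eigenvalues above $\Lambda$ have *GOE statistics* if, for every $m\ge2$ and every such $F$,
$$\frac1{R(\Lambda)}\sum_{i\le R(\Lambda)}F_i\longrightarrow\langle F\rangle\quad\text{in probability as }N\to\infty. \tag{1}$$

**Theorem 1.** *Let $d\ge2$ and fix $\kappa>0$. If $\Lambda\ge(1+\kappa)\sigma$ and $\Lambda=o(\lambda_*)$, the eigenvalues above $\Lambda$ have GOE statistics.*

**Theorem 2.** *Let $d=1$ and let $\gamma$ be rational. For every fixed $\kappa>0$, the eigenvalues above $(1+\kappa)\sigma$ do not have GOE statistics.*

*More precisely, there are constants $C,C_1,m$ such that the following holds for every large $\eta$ and all $N\ge N_0(\eta)$. With high probability the window $[\eta\sqrt N,C_1\eta\sqrt N]$ contains of order $\sqrt N/\eta$ eigenvalues. Apart from an expected number at most $C\sqrt N\eta^{-3/2}$, they all satisfy*
$$\min(\lambda_{i-1}-\lambda_i,\ \lambda_i-\lambda_{i+1})\le C\eta^{3/4},\qquad \lambda_i-\lambda_{i+m-1}\ge\eta . \tag{2}$$

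Below, $c$ and $C$ are positive constants independent of $N$. An event is *overwhelming* if the probability of its complement decays faster than every power of $N$. We write $Y\prec y$ if $|Y|\le N^\epsilon y$ is overwhelming for each $\epsilon>0$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $W$ is a GOE matrix with off-diagonal variance one.

## III. Spacings of the discrete spectrum

### A. Circulant graphs

The matrix $B=\mathbb EA$ is diagonalized by plane waves with wave numbers $j=(j_1,\dots,j_d)$, $|j_l|<n/2$. Its eigenvalues are
$$b_j=(p_1-p_2)\prod_{l=1}^d\frac{\sin(\pi j_lk_l/n)}{\sin(\pi j_l/n)}-p_1+p_2N\delta_{j,0}, \tag{3}$$
where the quotient equals $k_l$ if $j_l=0$. For Theorem 1 we only need to count them. For $y=N^{1/2+o(1)}$,
$$c\lambda_*^2/y\le\#\{j:b_j>y\}\le\#\{j:|b_j|>y\}\le C\lambda_*^2/y. \tag{4}$$

The upper bound holds because $|b_j|>y$ implies $\prod_l\max(1,|j_l|)\le CN/y$.

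For the lower bound, note that $\sin(\pi j_lk_l/n)=\sin(\pi j_l\gamma_l)+o(1)$ when $|j_l|\le n^{3/4}$. Since $0<\gamma_l<1$, each of the inequalities $\pm\sin(\pi j_l\gamma_l)>c$ holds on a set of integers with bounded gaps. Choose the $j_l$ from these sets, with signs that make $b_j$ positive, and in the ranges
$$n^{1/2}\le j_1,\dots,j_{d-1}\le n^{1/2+1/(5d)},\qquad 1\le j_d\le\frac{c'N}{y\,j_1\cdots j_{d-1}}.$$
The last bound lies between $n^{1/4}$ and $n^{3/4}$. For small $c'$ all these $b_j$ exceed $y$, and there are at least $c(N/y)(\log N)^{d-1}$ of them.

### B. Matrices with a Gaussian component

Call $V$ *admissible* if it is convex and $C^1$ on an open interval, and $V(x)-ax\to\infty$ at both ends for every real $a$. The *gas* of $K$ particles in $V$ has density proportional to
$$\prod_{i<j}(x_j-x_i)\,e^{-\sum_iV(x_i)},\qquad x_1<\dots<x_K .$$
A *constrained gas* is a gas conditioned on a value of $\sum_ix_i$. Decreasing sequences are treated by reflection. For a Lipschitz function $F$ with values in $[0,1]$, put
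$$S=\sum_{i=1}^{K-m}F_i,\qquad T=(S/K-\langle F\rangle)^2. \tag{5}$$

**Proposition 3.** *The limit $\langle F\rangle$ exists. Moreover, for every constrained gas in an admissible potential:*

*(a) $\mathbb ET\le\epsilon_K$, where $\epsilon_K\to0$ depends only on $F$;*

*(b) the probability that some spacing is at most $t(x_K-x_1)$ is at most $C_K\sqrt t$.*

The proof is in the Appendix. The next result transfers these bounds to an arbitrary matrix plus Gaussian noise.

**Proposition 4.** *Let $D$ be any real symmetric $N\times N$ matrix, and let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $D+\sqrt\tau W$. Let $T$ be any measurable function of the shape of $K$ points with values in $[0,1]$. Write $T_i$ for its value at $\lambda_i,\dots,\lambda_{i+K-1}$, and $\bar T$ for the supremum of its mean over constrained gases. Then*
$$\sum_{i=a}^b\mathbb ET_i\le(b-a+1)\bar T+C_\tau K^{3/2}\left[\mathbb E(\lambda_a-\lambda_{b+K-1})+\sqrt N\right].$$

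*Proof.* The eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-|\lambda|^2/4\tau+\phi(\lambda)}$, where
$$\phi(\lambda)=\log\int_{O(N)}\exp\left[\frac{\operatorname{tr}(DO\operatorname{diag}(\lambda)O^T)}{2\tau}\right]dO .$$
This function is convex and symmetric, so its derivatives satisfy $\phi_1\ge\dots\ge\phi_N$. If $\psi_i$ are the eigenvectors, then $2\tau\phi_i=\mathbb E[\psi_i^TD\psi_i\mid\lambda]$. Hence
$$|2\tau\phi_i-\lambda_i|\le\sqrt\tau\,\mathbb E[\|W\|\mid\lambda]. \tag{6}$$

Let $\bar\lambda$ be obtained from $\lambda$ by replacing $\lambda_i,\dots,\lambda_{i+K-1}$ by their mean. It is an average of permutations of $\lambda$, so convexity gives
$$0\le U_i:=\phi(\lambda)-\phi(\bar\lambda)\le\nabla\phi(\lambda)\cdot(\lambda-\bar\lambda)\le K(\phi_i-\phi_{i+K-1})(\lambda_i-\lambda_{i+K-1}).$$

Given $\bar\lambda$, the law $\mu$ of the block is proportional to $e^{U_i}\nu$. Here $\nu$ is a constrained gas on the interval between the adjacent eigenvalues. Its potential is $x^2/4\tau-\sum_j\log|x-\lambda_j|$, summed over $j$ outside the block, and is admissible.

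Since $U_i\ge0$, we have $\nu\ge e^{-U_i}\mu$. Therefore
$$\mathbb ET_i\le\bar T+\mathbb E(1-e^{-U_i})\le\bar T+\mathbb E\sqrt{U_i}.$$
Bound $\sqrt{U_i}$ by $\sqrt K$ times the sum of the two differences above. The sum over $i$ telescopes, and Eq. (6) with $\mathbb E\|W\|\le C\sqrt N$ gives the result. ∎

### C. Dense partially random graphs

To use Proposition 4 we connect $A$ to a matrix with a Gaussian component. Let
$$X^0=A-B,\qquad X^1=Z+\sqrt\tau W,\qquad \tau=\tfrac12\min_ip_i(1-p_i).$$
The symmetric matrix $Z$ is independent of $W$ and has zero diagonal. Its other entries are independent centred two-valued variables, chosen so that the off-diagonal entries of $X^0$ and $X^1$ have the same first three moments. This is possible because a centred two-valued variable can have any positive variance and any third moment.

In $X^t$, each entry independently follows its law in $X^1$ with probability $t$ and its law in $X^0$ otherwise. Put $A^t=B+X^t$. Its law is invariant under translations of the torus. All estimates below are uniform in $t\in[0,1]$. A *variant* of $A^t$ is a matrix obtained by changing one entry, together with its transpose, by at most $2\log N$.

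We use three published results.

1. Consider a real symmetric matrix with independent, centred, uniformly subexponential entries, whose variances are bounded below and have row sums all equal to $v$. Its norm is at most $(2+o(1))\sqrt v$ with overwhelming probability [5].
2. Let $D$ be real symmetric, and let $D$ and $W$ have size $r$. The number of eigenvalues of $D+W$ in an interval $I$ has mean at most $C\sqrt r|I|$. It is at least $k$ with probability at most $(C\sqrt r|I|)^k$. The constant is absolute [6, Theorems 1 and 2].
3. Let $f$ be a function of independent variables, and $f_e$ its value after resampling variable $e$. For $p\ge2$, $\|f-\mathbb Ef\|_{L^p}\le C_p\|(\sum_e|f-f_e|^2)^{1/2}\|_{L^p}$ [7].

The first result, applied after adding independent signs to the diagonal, gives $\|X^t\|\le(1+o(1))\sigma$. By Weyl's inequality and Eq. (4), with overwhelming probability $A^t$ and its variants have norm below $2N$ and satisfy
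$$c\lambda_*^2/y\le R(y)\le C\lambda_*^2/y\qquad\text{for }(1+\kappa)\sigma\le y=N^{1/2+o(1)}. \tag{7}$$

Write $\partial_e$ for the derivative with respect to an entry $e=\{a,b\}$. Let $\Phi$ be a function of the matrix which, with its derivatives up to order four, is bounded by a power of $N$. Suppose that with overwhelming probability $|\partial_e^k\Phi|\le J_k$ for all $e$ and all variants. Then
$$|\mathbb E\Phi(A^t)-\mathbb E\Phi(A^1)|\le C(N^2J_4+NJ_2)+o(1). \tag{8}$$
Indeed, $\frac d{dt}\mathbb E\Phi(A^t)$ is the sum over $e$ of the effect of switching the law of entry $e$. In a Taylor expansion, the terms up to order three cancel off the diagonal, and those up to order one cancel on it.

**Lemma 5.** *There is an overwhelming event $\Omega$ such that, for every interval $I\subset[(1+\kappa)\sigma,\infty)$, the number $n_I$ of eigenvalues of $A^1$ in $I$ satisfies*
$$\mathbb E[n_I1_\Omega]\le N^{1/4+o(1)}|I|,\qquad \mathbb P(\Omega,\ n_I\ge k)\le(N^{1/4+o(1)}|I|)^k .$$

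*Proof.* Let $P$ project on the eigenvectors of $B$ with $b_j>\kappa\sigma/4$, and let $Q=1-P$. By Eq. (4), $P$ has rank $N^{1/2+o(1)}$. Let $\Omega$ be the event that $\|QX^1Q\|$ and $\|PX^1Q\|$ are at most $(1+\kappa/4)\sigma$. On $\Omega$ we have $QA^1Q\le(1+\kappa/2)\sigma$.

So for $E\ge(1+\kappa)\sigma$, the number of eigenvalues above $E$ equals the number of positive eigenvalues of the Schur complement
$$\Sigma(E)=PA^1P-E+PX^1Q(E-QA^1Q)^{-1}QX^1P,$$
acting on the range of $P$. Also $-C\le\Sigma'(E)\le-1$. Thus $n_{(E,E+h]}$ is at most the number of eigenvalues of $\Sigma(E)$ in $(0,Ch]$.

The GOE matrix $PWP$ is independent of $\Omega$ and of $\Sigma(E)-\sqrt\tau PWP$. The second quoted result finishes the proof. ∎

Let $\mu_x=\sum_i\psi_i(x)^2\delta_{\lambda_i}$ be the spectral measure at the vertex $x$.

**Lemma 6.** *For each $\kappa>0$, simultaneously for all $x$, all $E\ge(1+\kappa)\sigma$ and all variants of $A^t$,*
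$$\mu_x([E,E+1])\prec N^{-3/4},\qquad \mu_x([E,\infty))\prec N^{-1/2}.$$

*Proof.* Let $G=(A^t-z)^{-1}$, with $z=E+i\eta$ and $E\le2N$. Changing an entry $\{a,b\}$ by $w$, with $|w|\le\eta/4$, changes $G$ into
$$G'=G-G\,\Xi\,G . \tag{9}$$
For $a\ne b$, the matrix $\Xi$ is supported on these two indices, where it equals
$$w\begin{pmatrix}wG_{aa}&1+wG_{ab}\\1+wG_{ab}&wG_{bb}\end{pmatrix}^{-1}.$$
Thus $|\Xi_{ab}|\le C|w|$, $|\Xi_{aa}|\le Cw^2|G_{bb}|$ and $|\Xi_{bb}|\le Cw^2|G_{aa}|$. For $a=b$, $\Xi$ has one entry, of size $O(|w|)$.

Let $Y$ be deterministic with $\|Y\|\le1$, and let $\eta\ge N^\epsilon$. The third quoted result gives
$$\|\operatorname{tr}Y(G-\mathbb EG)\|_{L^p}\le C_p\log^2N\,\Big\|\Big(1+\sum_b|G_{bb}|^2\Big)^{1/2}\|GYG\|_2\Big\|_{L^p}+N^{-10}. \tag{10}$$
For $t=0$ we have $|w|\le1$, and Eq. (10) holds for all $\eta\ge4$ without the logarithm.

If $Y$ is the projection on $x$, then $\|GYG\|_2=\operatorname{Im}G_{xx}/\eta$. When $\sum_b|G_{bb}|^2\prec1$, the right side of Eq. (10) is therefore $o(\|\operatorname{Im}G_{xx}\|_{L^p})$, so $\operatorname{Im}G_{xx}\prec\mathbb E\operatorname{Im}G_{xx}$. Under this condition, translation invariance yields
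$$\mu_x([E,E+\eta])\le2\eta\operatorname{Im}G_{xx}\prec\frac\eta N\,\mathbb E\operatorname{Im}\operatorname{tr}G . \tag{11}$$
This extends to variants, because a perturbation of norm at most $\eta/2$ changes $\operatorname{Im}G_{xx}=\eta\sum_y|G_{xy}|^2$ by a bounded factor.

First take $\eta=N^{1/4}$. Splitting the spectrum at $(1+\kappa/2)\sigma$ and using Eq. (7), we get $\|G\|_2^2\prec1$. So Eq. (11) applies and gives $\mu_x([E,E+N^{1/4}])\prec N^{-1/2}$. As $\kappa$ is arbitrary, summing over intervals gives
$$\int\frac{d\mu_x(\lambda)}{1+|\lambda-E|}\prec N^{-1/2}.$$
Hence all entries of $G$ and $G^2$ are $\prec N^{-1/2}$ for every $\eta\ge1$.

Now take $\eta=N^\epsilon$, with $\epsilon<1/4$. Eq. (11) applies again, and $\partial_e^k\operatorname{tr}G\prec N^{-k/2}$. By Eq. (8) and Lemma 5,
$$\mathbb E\operatorname{Im}\operatorname{tr}G\le N^{1/4+o(1)}+C\eta,$$
where the last term comes from the eigenvalues below $(1+\kappa/2)\sigma$. Since $\epsilon$ is arbitrary, this proves the first bound.

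For the second, sum Eq. (11) over a grid of energies with step $\eta$. An eigenvalue above $(1+\kappa/2)\sigma$ contributes $O(1)$ to $\sum_E\eta\operatorname{Im}\operatorname{tr}G$, and any other contributes $O(\eta/\sqrt N)$. ∎

### D. Higher dimensional substrates

We now prove Theorem 1. It suffices to treat smooth $F$ with values in $[0,1]$. Fix $K>\max(m,200)$, and let $R_0=\lceil C\lambda_*^2/\Lambda\rceil$ be the upper bound for $R(\Lambda)$ in Eq. (7). The assumption $\Lambda=o(\lambda_*)$ gives $\lambda_*=o(R_0)$.

By Eq. (4), the eigenvalues of $A^1$ satisfy $|\lambda_i|\le C\lambda_*+\|X^1\|$ for $\lambda_*\le i\le N/2$. Apply Proposition 4 conditionally on $Z$, with $a=\lceil\lambda_*\rceil$ and $b=R_0$. For $A^1$ and any test function $T$ we obtain
$$\sum_{i\le R_0}\mathbb ET_i\le R_0\bar T+C_K\lambda_*=R_0(\bar T+o(1)). \tag{12}$$
From now on $T$ is the function in Eq. (5). We transfer the bound to $A$ through a smooth statistic.

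*The statistic.* Put $\delta=N^{-0.28}$ and $\delta'=N^{-0.27}$. Let $h$ be smooth and nondecreasing, equal to 0 below $1/4$ and to 1 above $3/4$. Define
$$\mathcal N(E)=\sum_ih\Big(\frac{\lambda_i-E}\delta\Big),\qquad \tilde\lambda_i=\Lambda+\int_\Lambda^{2N}h(\mathcal N(E)-i+1)\,dE .$$
The integrand is 1 for $E\le\lambda_i-\delta$ and 0 for $E\ge\lambda_i$. So, when $\lambda_1\le 2N$, we have $0\le\max(\lambda_i,\Lambda)-\tilde\lambda_i\le\delta$. Let $\tilde T_i$ be $T_i$ computed from the $\tilde\lambda_j$, and set
$$\Pi_i=\prod_{j=i}^{i+K-2}h\Big(\frac{\tilde\lambda_j-\tilde\lambda_{j+1}}{\delta'}\Big),\qquad \Phi=\mathcal N(\Lambda-\delta)-\sum_{i\le R_0}\Pi_i(1-\tilde T_i).$$

For $i>R(\Lambda)$ we have $\Pi_i=0$. For a block lying above $\Lambda$, we have $\tilde T_i=T_i+o(1)$ whenever $\Pi_i\neq0$, and $\Pi_i=1$ if all its spacings are at least $\delta'$. Let $n'$ count the blocks above $\Lambda$ with a spacing below $\delta'$. With overwhelming probability,
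$$-o(R_0)\le\Phi-\sum_{i\le R(\Lambda)}T_i\le n_{(\Lambda-\delta,\Lambda]}+n'+o(R_0). \tag{13}$$

*Its mean for $A^1$.* Lemma 5 gives $\mathbb En_{(\Lambda-\delta,\Lambda]}=o(1)$. It also shows that some interval of length $N^{-0.26}$ in $[\Lambda,2N]$ contains $K$ eigenvalues only with probability $N^{1.26-0.01K+o(1)}+o(1)=o(1)$.

Outside that event, each block counted by $n'$ has a spacing smaller than $N^{-0.01}$ times its length. Apply Eq. (12) to the indicator of this property and use Proposition 3(b). This gives $\mathbb En'=o(R_0)$. By Proposition 3(a),
$$\mathbb E\Phi(A^1)\le(\epsilon_K+o(1))R_0. \tag{14}$$

*Its derivatives.* Fix $e=\{x,y\}$ and $1\le k\le4$, and put $\mu=\mu_x+\mu_y$. By Lemma 6,
$$\Gamma:=\sup_{E\ge\Lambda-\delta}\int\frac{d\mu(\lambda)}{\delta+|\lambda-E|}\prec N^{-0.47}.$$
With $g(\lambda)=\delta^{-1}h'((\lambda-E)/\delta)$, the usual formula for derivatives of a trace reads
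$$\partial_e^k\mathcal N(E)=(k-1)!\sum_{i_1,\dots,i_k}g[\lambda_{i_1},\dots,\lambda_{i_k}]\,\Delta_{i_1i_2}\cdots\Delta_{i_ki_1}.$$
Here $g[\,\cdot\,]$ is a divided difference and $\Delta_{ij}=\psi_i^T(\partial_eA)\psi_j$. We have $|\Delta_{ij}|\le a_ia_j$, where $a_i^2=\psi_i(x)^2+\psi_i(y)^2$.

The divided difference vanishes unless some argument lies in $[E,E+\delta]$. It is also bounded by $C\prod_l(\delta+|\lambda_{i_l}-E|)^{-1}$. To see this, remove each argument $u$ with $|u-E|>2\delta$ by replacing $g(\lambda)$ with $g(\lambda)/(\lambda-u)$, and apply the mean value theorem to the remaining arguments. Hence
$$|\partial_e^k\mathcal N(E)|\le C\Gamma^{k-1}\delta^{-1}\mu([E,E+\delta])\le C\Gamma^k .$$

Only energies $E\in[\lambda_j-\delta,\lambda_j]$ contribute to the derivatives of $\tilde\lambda_j$. With $I_j=[\lambda_j-\delta,\lambda_j+\delta]\cap[\Lambda,\infty)$, the chain rule gives
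$$|\partial_e^k\tilde\lambda_j|\le C\Gamma^{k-1}\mu(I_j)\le C\delta\Gamma^k,$$
and then
$$|\partial_e^k[\Pi_i(1-\tilde T_i)]|\le C_K\Gamma^{k-1}\delta^{-1}\sum_{j=i}^{i+K-1}\mu(I_j).$$
The left side vanishes unless all the $\tilde\lambda$-spacings of the block are at least $\delta'/4$.

The indices $j$ for which $I_j$ contains a given point form a run, and their $\tilde\lambda_j$ differ by at most $3\delta$. A contributing block can meet this run only in one index, which must be one of its ends. So each point is counted at most $2K$ times, and
$$|\partial_e^k\Phi|\le C_K\Gamma^{k-1}\delta^{-1}\mu([\Lambda-\delta,\infty))\prec N^{-0.47(k-1)-0.22}.$$
Eq. (8) now gives $|\mathbb E\Phi(A)-\mathbb E\Phi(A^1)|\le N^{0.37+o(1)}=o(R_0)$.

By Eqs. (13) and (14), the graph itself satisfies $\mathbb E\sum_{i\le R(\Lambda)}T_i\le(\epsilon_K+o(1))R_0$. Finally,
$$\Big|\sum_{i\le R(\Lambda)}(F_i-\langle F\rangle)\Big|\le\sum_{i\le R(\Lambda)}\sqrt{T_i}+\frac mKR(\Lambda)+2K .$$
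Since $R(\Lambda)\ge cR_0$ with overwhelming probability, letting $N\to\infty$ and then $K\to\infty$ proves Theorem 1. ∎

### E. The ring

We turn to Theorem 2. The idea is that the resolvent is close to its mean, whose eigenvalues are paired by symmetry.

Let $\eta$ be a large constant, $E\in[\eta\sqrt N,C_1\eta\sqrt N]$, $z=E+i\eta$ and $G=(A-z)^{-1}$. Constants do not depend on $\eta$. By Eq. (7), we can fix $C_1$ so that the window contains of order $\sqrt N/\eta$ eigenvalues.

By Lemma 6, with overwhelming probability $\max_{a,b}|G_{ab}|\le N^{-1/2}$, also for variants. The complementary event contributes negligibly to all expectations below. Thus Eq. (10) becomes
$$\operatorname{Var}(\operatorname{tr}YG)\le C\,\mathbb E\|GYG\|_2^2+O(N^{-10}). \tag{15}$$

Let $v_{ab}=\operatorname{Var}A_{ab}$ and $v=N^{-1}\sum_bv_{ab}$, and define
$$u^2=\mathbb E\|G\|_2^2,\qquad\omega=z+v\,\mathbb E\operatorname{tr}G,\qquad M=(B-\omega)^{-1}.$$
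Then $|\omega-z|\le\sqrt N$ and $\operatorname{Im}\omega=\eta(1+vu^2)$. We claim that
$$\|M\|_2^2\le C/\eta^2. \tag{16}$$

The $b_j\le\eta\sqrt N/2$ contribute at most $C/\eta^2$, and so does $b_0$, which is of order $N$. The others have $|j|\le C\sqrt N/\eta$, and Eq. (3) gives
$$b_j=(p_1-p_2)N\frac{\sin(\pi j\gamma)}{\pi j}+O(1).$$
Since $\gamma$ is rational, the sine is periodic in $j$. These $b_j$ therefore fall into a bounded number of families, each with spacings at least $c\eta^2$. This proves Eq. (16).

Next we bound $u$. With $X=A-B$, the resolvent identity gives
$$\operatorname{tr}M-\mathbb E\operatorname{tr}G=\sum_{a,b}\mathbb E\,X_{ab}(GM)_{ba}+(\omega-z)\mathbb E\operatorname{tr}GM .$$
We use the expansion $\mathbb EX_{ab}f=v_{ab}\mathbb Ef'+O(\mathbb E\sup|f''|)$, where derivatives and supremum refer to the entry $\{a,b\}$. Put $Y_a=\sum_bv_{ab}G_{bb}$, whose mean is $\omega-z$. The right side becomes
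$$-\sum_a\mathbb E(Y_a-\mathbb EY_a)(GM)_{aa}-\sum_{a,b}v_{ab}\,\mathbb EG_{ba}(GM)_{ba}+\text{remainder}.$$

By Eq. (15), $\operatorname{Var}Y_a\le Cu^2/\eta^2$. By the Cauchy–Schwarz inequality, the first sum is at most $Cu^2\|M\|_2/\eta$ in modulus, and the second at most $u\|M\|_2/\eta$. Each second derivative contains two entries of $G$, so by Eq. (9) the remainder is at most
$$\frac CN\sum_{a,b}\mathbb E\big(|(GM)_{aa}|+|(GM)_{ba}|\big)\le Cu\|M\|_2 .$$
Now take imaginary parts, using $\operatorname{Im}\mathbb E\operatorname{tr}G=\eta u^2$ and $\operatorname{Im}\operatorname{tr}M=\operatorname{Im}\omega\,\|M\|_2^2$. We find $\eta u^2\le C(1+u^2)/\eta$, and so $u\le C/\eta$.

Put $q=\eta^2\|G\|_2^2=\eta\operatorname{Im}\operatorname{tr}G$. Applying Eq. (15) to the trace and to each entry of $G$ gives
$$\mathbb Eq\le C,\qquad\operatorname{Var}q\le C\eta^{-2},\qquad\mathbb E\|G-\mathbb EG\|_2^2\le C\eta^{-4}\,\mathbb Eq^2+o(1)\le C\eta^{-4}.$$

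Call $E$ *good* if $q\le\mathbb Eq+1$ and $\|G-\mathbb EG\|_2\le\eta^{-5/4}$. Then $\mathbb P(\text{bad})$ and $\mathbb E[q1_{\rm bad}]$ are both at most $C\eta^{-3/2}$. At most $5q$ eigenvalues lie within $2\eta$ of $E$. Cover the window by a grid of step $\eta$, which has $O(\sqrt N)$ points. The expected number of eigenvalues within $\eta$ of a bad grid point is at most $C\sqrt N\eta^{-3/2}$.

Suppose that $|\lambda_i-E|\le\eta$ with $E$ good. The bound on $q$ gives the second inequality of Eq. (2), for a suitable constant $m$.

For the first inequality, note that $\mathbb EG$ is a symmetric circulant. It is normal, and its eigenvalues at wave numbers $j$ and $-j$ coincide. Its only unpaired eigenvalue belongs to the constant unit vector $\mathbf e$. That eigenvalue is $o(1)$, because $(b_0-z)G\mathbf e=\mathbf e-GX\mathbf e$.

The Hoffman–Wielandt inequality matches the eigenvalues of $G$ and $\mathbb EG$ to within $\eta^{-5/4}$. Since $|\lambda_i-z|^{-1}\ge1/(2\eta)$, the eigenvalue $(\lambda_i-z)^{-1}$ is matched to a paired one. So there is $i'\ne i$ with
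$$\Big|\frac1{\lambda_i-z}-\frac1{\lambda_{i'}-z}\Big|\le2\eta^{-5/4}.$$
This implies $|\lambda_i-\lambda_{i'}|\le C\eta^{3/4}$ and proves Eq. (2).

It remains to exclude Eq. (1). In the GOE, a block conditioned on its sum and on the other eigenvalues is a constrained gas. By Proposition 3, the limiting law of its shape gives no mass to the boundary of the simplex, and gives $T$ a mean of at most $\epsilon_K$. In particular $F=\min(s_1,s_2)$ has $\langle F\rangle>0$.

By Eq. (2), we can fix $\eta$ so that the window lies above $(1+\kappa)\sigma$ and, with probability at least $1/2$, the average of $F_i$ over it is below $\langle F\rangle/2$. On that event, Jensen's inequality shows that the average of $T_i$ over the window is at least $\langle F\rangle^2/4-o(1)$, for every $K$. The window holds a fraction at least $c/\eta$ of the eigenvalues above $(1+\kappa)\sigma$.

But $T$ is bounded, and continuous in the interior of the simplex. GOE statistics would therefore force its average over all these eigenvalues to converge to a limit of at most $\epsilon_K$. For large $K$ this is a contradiction. ∎

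### F. Comparisons

For deformations of finite rank, Knowles and Yin [8] showed that nearby outliers behave like the eigenvalues of a small random matrix. Variance profiles are treated in Refs. [9,10]. For growing rank, Huang [11] located the outliers, and Péché [12] studied a spike of growing multiplicity added to a complex Gaussian matrix. In Theorem 1, by contrast, the spikes are spread over a range at least as wide as the semicircle, and the noise is discrete.

Universality for a deterministic matrix plus Gaussian noise is known when the initial density of states is regular and the noise exceeds the mixing threshold by a power of $N$ [13,14]. Cipolloni, Erdős and Henheik [15] prove local laws for arbitrary deformations of Wigner matrices, on scales containing $N^\epsilon$ eigenvalues. Here the margin is logarithmic, and the fine regularity of Eq. (3) is an arithmetic problem. Proposition 4 avoids both requirements.

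Conditioning on the outside of a block follows Bourgade, Erdős and Yau [16], who proved universality for fixed convex analytic potentials. The Appendix borrows the gluing of blocks from Leblé and Serfaty [17], convexity in the spacings from Erbar, Huesmann and Leblé [18], and a concentration argument from Maurey [19]. Related uniqueness theorems for the infinite gas, under a priori conditions such as finite energy, appear in Refs. [20,21]. We need uniformity over all convex potentials because we have no control of the eigenvalues surrounding a block.

The comparison in Sections III C and III D uses moment matching [22], interpolation by mixtures [23] and regularized eigenvalues [24].

## IV. Conclusions

For fixed and distinct edge probabilities in $(0,1)$, the local statistics of the discrete spectrum of a DPRG depend on the dimension of the substrate. For $d\ge2$, the eigenvalues above $\Lambda$ have GOE spacing ratios whenever $(1+\kappa)\sigma\le\Lambda=o(\lambda_*)$. On a ring with rational $\gamma$, a positive fraction of the discrete part stays in doublets, and GOE statistics fail.

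We expect $\lambda_*$ to be the true crossover scale for $d\ge2$, and Theorem 2 to hold for irrational $\gamma$, but we have proved neither. Our argument would need a bound like Eq. (16) on accidental coincidences among the $b_j$. The results also leave out the immediate vicinity of the edge $\sigma$, the case $p_1=1$, and sequentially rewired graphs, whose edges are dependent.

## Appendix

We prove Proposition 3. Apart from $F,S,T,K,m$ and $V$, the notation is local to this Appendix. Let
$$H(x)=-\sum_{i<j}\log(x_j-x_i)+\sum_iV(x_i).$$
Unless stated otherwise, $\mathbb E$ refers to the unconstrained gas. All bounds are uniform in $V$, and $o(\cdot)$ refers to $K\to\infty$.

### 1. Concentration

For configurations $x$ and $x'$, let $t_i$ be the logarithm of the ratio of their $i$th spacings. Then $|S(x)-S(x')|\le C\sum_i\min(1,|t_i|)$. Every term of $H$ is convex, so
$$\frac{H(x)+H(x')}2-H\Big(\frac{x+x'}2\Big)\ge\sum_i\log\cosh\frac{t_i}2\ge\frac cK\,[S(x)-S(x')]^2 .$$
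The Prékopa–Leindler inequality gives $\mathbb Ee^{\theta S}\,\mathbb Ee^{-\theta S}\le e^{C\theta^2K}$. By Jensen's inequality,
$$\mathbb Ee^{\theta(S-\mathbb ES)}\le e^{C\theta^2K}\qquad(\theta\in\mathbb R). \tag{A1}$$

For a constrained gas, translate so that the constraint is $\sum_ix_i=0$. The density $\zeta(t)$ of $\sum_ix_i$ is log-concave. Adding a linear function to $V$ leaves the constrained gas unchanged, so we may assume that $\zeta$ is maximal at 0.

Let $\mathbb E_t$ denote conditioning on the value $t$. The Prékopa–Leindler inequality on parallel hyperplanes gives
$$\zeta(0)\,\mathbb E_0e^{\theta S}\;\zeta(t)\,\mathbb E_te^{-\theta S}\le e^{C\theta^2K}\zeta(t/2)^2\le e^{C\theta^2K}\zeta(0)\zeta(t/2).$$
Integrating in $t$ yields $\mathbb E_0e^{\theta(S-\mathbb ES)}\le2e^{C\theta^2K}$, so $\mathbb E_0(S-\mathbb ES)^2\le CK$.

For part (a), it is thus enough to show that $\mathbb ES/K$ has the same limit along all sequences of admissible potentials. The GOE is the case $V=x^2/4$.

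### 2. The ground state

Let $y$ minimize $H$, and put $g_i=y_{i+1}-y_i$. The equilibrium equations are
$$V'(y_i)=\sum_{j\ne i}(y_i-y_j)^{-1}.$$
The sequence
$$P_k=\sum_{i>k}V'(y_i)=\sum_{j\le k<i}(y_i-y_j)^{-1}$$
is concave and vanishes at $k=0$ and $k=K$. Its other values are therefore within a factor $K$ of each other. Since $1/g_k\le P_k\le K^2/g_k$, we get
$$\max_ig_i\le K^3\min_ig_i. \tag{A2}$$

Subtract equation $i$ from equation $i+1$, pairing term $j$ with term $j+1$. Multiplying by $g_i$ and summing gives
$$\sum_{i<j<K}\frac{(g_i-g_j)^2}{(y_j-y_i)(y_{j+1}-y_{i+1})}+\sum_ig_i[V'(y_{i+1})-V'(y_i)]=\sum_i\Big[\frac{g_i}{y_{i+1}-y_1}+\frac{g_i}{y_K-y_i}\Big]\le C\log K. \tag{A3}$$

Call $i$ a *defect* if $i\in\{1,K\}$ or $|\log(g_i/g_{i-1})|>K^{-1/4}$. The terms $j=i+1$ in Eq. (A3) show that there are $O(\sqrt K\log K)$ defects.

For fixed $M$ we also have
$$\sum_{j-i>M}\frac{g_i^2+g_{j-1}^2}{(y_j-y_i)^2}\le C\log K+2\sum_i\frac{g_i}{y_{i+M}-y_i}=\Big(\frac2M+o(1)\Big)K. \tag{A4}$$
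Here we wrote the numerator as $(g_i-g_{j-1})^2+2g_ig_{j-1}$. The first part is bounded by Eq. (A3), and the second by comparing the sum over $j$ with an integral.

### 3. The energy

Define
$$r_{ij}=\frac{x_j-x_i}{y_j-y_i},\qquad\Psi(r)=r-1-\log r,\qquad\Theta(r)=\Psi(r)+\Psi(1/r)=\frac{(r-1)^2}r,$$
and $D_i=V(x_i)-V(y_i)-V'(y_i)(x_i-y_i)\ge0$. The equilibrium equations give
$$H(x)-H(y)=\sum_{i<j}\Psi(r_{ij})+\sum_iD_i .$$
Integration by parts along rays from $y$ gives $\mathbb E\,\nabla H(x)\cdot(x-y)=K$. Consequently
$$\mathbb E\Big[\sum_{i<j}\Theta(r_{ij})+\sum_iD_i\Big]\le K. \tag{A5}$$

The same argument applies to a constrained gas, after absorbing the Lagrange multiplier into $V$. By Eq. (A2), a spacing below $t(x_K-x_1)$ forces $r_{1K}/r_{i,i+1}\ge1/(tK^4)$ for some $i$. Markov's inequality and Eq. (A5) then prove part (b).

For part (a), let $\ell_i$ be the smallest ground state spacing adjacent to $y_i$. For $0\le\theta\le1$ put
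$$z_K(\theta)=\frac1K\log\int e^{-H(x)+H(y)+\theta S(x)}\prod_i\frac{dx_i}{\ell_i}.$$
We compare this with an integral that does not involve $V$. For $0=\xi_0<\xi_1<\dots<\xi_L=L$, let $\rho_{ij}=(\xi_j-\xi_i)/(j-i)$ and
$$\mathcal E(\xi)=\sum_{0\le i<j\le L}\Psi(\rho_{ij})+C_0\sum_{k=1}^{L-1}\sqrt{kL}\,[\Psi(\rho_{0k})+\Psi(\rho_{L-k,L})],$$
where $C_0$ is a large absolute constant. Set
$$f_L(\theta)=\frac1L\log\int e^{-\mathcal E(\xi)+\theta S(\xi)}d\xi,\qquad f(\theta)=\limsup_{L\to\infty}f_L(\theta).$$
The nearest-neighbour terms of $\mathcal E$ show that $f_L\le C$. A block $\{a,\dots,a+L\}$ is *regular* if it contains no defect.

### 4. Lower bound

We show that, for $L\ge3$,
$$\liminf_{K\to\infty}z_K(\theta)\ge f_L(\theta)-C\frac{\log L}L. \tag{A6}$$

Choose a compact set $\mathcal K$ of configurations $\xi$ carrying half of the integral in $f_L$. Cut the indices into consecutive blocks that share their endpoints. In each regular block, place the interior particles between the endpoints as an affine copy of some $\xi\in\mathcal K$. Restrict every other particle to $0\le x_i-y_i\le\ell_i/L^2$, with the sign reversed for $i=K$. The volume factors and Jacobians together are at least $\exp[-CK(\log L)/L-o(K)]$.

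On this set $|x_i-y_i|\le2L\ell_i$, and all the $r_{ij}$ lie in a compact subset of $(0,\infty)$ depending on $\mathcal K$. We bound the parts of the energy in turn.

- We have $\sum_iD_i\le C_L\log K$, by the second sum in Eq. (A3).
- Pairs with $j-i>M$ contribute at most $C_{\mathcal K}K/M+o(K)$, by Eq. (A4).
- Pairs with $j-i\le M$ lying within $M+2L$ of a defect contribute $o(K)$.

For the remaining pairs we may rescale locally and take $y_i=i$, at a total cost $o(K)$. Write $k=j-i$. Moving the endpoints of the blocks back to their lattice sites multiplies $r_{ij}$ by $1+O(1/(L^2k))$, and afterwards $|r_{ij}-1|\le2L/k$. The identity
$$\Psi(rs)=\Psi(r)+\Psi(s)+(r-1)(s-1) \tag{A7}$$
shows that this changes the energy of the pair by $O(1/(Lk^2))$. The total change is $O(K/L)$.

Pairs within one block now give the first sum in $\mathcal E$. For any other pair, let $a\in[0,L)$ be the distance from $i$ to the next endpoint, and $b\in[0,L)$ the distance from $j$ to the previous one. Then
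$$r_{ij}-1=\frac{a(\rho-1)+b(\rho'-1)}k,$$
where $\rho=\rho_{L-a,L}$ and $\rho'=\rho_{0b}$ in the respective blocks, and terms with $a=0$ or $b=0$ are omitted. It follows that
$$\Psi(r_{ij})\le\min\Big(\frac1k,\frac{4L}{k^2}\Big)\,[a\Psi(\rho)+b\Psi(\rho')].$$
The first bound is convexity. The second is needed only for $k\ge4L$. There $\Psi(r_{ij})\le(r_{ij}-1)^2$, while $(\rho-1)^2\le2(L/a)\Psi(\rho)$ because $\rho\le L/a$.

Summing over $k\ge a$, the coefficient of $\Psi(\rho)$ is at most $Ca\log(eL/a)\le C_0\sqrt{aL}$, and likewise for $\rho'$. These pairs are therefore covered by the second sum in $\mathcal E$. Since $S(x)\ge\sum_{\rm blocks}S(\xi)$, letting $M\to\infty$ proves Eq. (A6).

### 5. Upper bound

We show that, along any sequence with $\mathbb ES/K\to\bar s$,
$$\limsup_{K\to\infty}z_K(0)\le f(\theta)-\theta\bar s. \tag{A8}$$

Pass to a subsequence that realizes the upper limit and along which $K^{-1}\sum_i\mathbb E\Theta(r_{i,i+k})\to e_k$ for each $k$. By Eq. (A5), $\sum_ke_k\le1$. So for any $\epsilon\in(0,1)$ there are arbitrarily large $L$ with
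$$Le_L<\epsilon^2,\qquad\sum_{k\le L}\sqrt{k/L}\,e_k<\epsilon.$$

For a regular block starting at $a$, let $\xi$ be its affinely normalized configuration and $\alpha=r_{a,a+L}$. Its ratios satisfy $\rho=(1+o(1))r/\alpha$. By Eq. (A7) and the inequality of arithmetic and geometric means, for every $\beta>0$,
$$\Psi(r/\alpha)\le\Psi(r)+\beta\Theta(r)+\Big(1+\frac r{\alpha\beta}\Big)\Theta(\alpha).$$
Use $\beta=\epsilon$ in the first sum of $\mathcal E$ and $\beta=1$ in the second. Since $\sum_{i<j}\rho_{ij}\le L^2$ and $\rho_{0k},\rho_{L-k,L}\le L/k$, we get
$$\mathcal E(\xi)+L^2\Psi(\alpha)\le\sum_{a\le i<j\le a+L}\Psi(r_{ij})+Q_a+o(1),$$
where
$$Q_a=\epsilon\sum_{a\le i<j\le a+L}\Theta(r_{ij})+\frac{CL^2}\epsilon\Theta(\alpha)+C\sum_{k<L}\sqrt{kL}\,[\Theta(r_{a,a+k})+\Theta(r_{a+L-k,a+L})].$$
By the choice of $L$, $\sum_a\mathbb EQ_a\le C\epsilon LK$. Hence some residue class of $a$ modulo $L$ has a total of at most $C\epsilon K$. We keep the regular blocks of that class.

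By Eqs. (A1), (A5) and Markov's inequality, with probability at least $1/2$ we have simultaneously
$$\sum_{\rm blocks}Q_a\le C\epsilon K,\qquad S\ge(\bar s-\epsilon)K,\qquad\sum_{i<j}\Theta(r_{ij})+\sum_iD_i\le8K.$$
On this event $r_{1K}\le8K+2$. Also $x_1\le y_K+8Kg_1$ and $x_K\ge y_1-8Kg_{K-1}$, because $V'(y_1)\le-1/g_1$ and $V'(y_K)\ge1/g_{K-1}$. By Eq. (A2), every particle then lies within $K^6\min_ig_i$ of $y_1$. Moreover,
$$-H(x)+H(y)\le\sum_{\rm blocks}\big[-\mathcal E(\xi)+\theta S(\xi)-L^2\Psi(\alpha)\big]-\theta\bar sK+C(\epsilon+1/L)K+o(K).$$

Integrate the exponential of this bound over the particles from right to left. In a block the volume element is $(1+o(1))L\alpha^{L-1}d\alpha\,d\xi$, and
$$\int_0^\infty L\alpha^{L-1}e^{-L^2\Psi(\alpha)}d\alpha\le C.$$
So each of the $K/L+o(K)$ blocks gives at most $Ce^{Lf_L(\theta)}$. Each of the $O(L\sqrt K\log K)$ remaining particles gives at most $2K^6$. Therefore
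$$\limsup_{K\to\infty} z_K(0)\le f_L(\theta)-\theta\bar s+C(\epsilon+1/L).$$
Letting $L\to\infty$ through the chosen values, and then $\epsilon\to0$, gives Eq. (A8).

### 6. The limit

Take any sequence with $\mathbb ES/K\to\bar s$. Eqs. (A6) and (A8) at $\theta=0$ show that $z_K(0)\to f(0)$, and that this number is finite. By Eq. (A1),
$$z_K(\theta)\le z_K(0)+\theta\,\mathbb ES/K+C\theta^2.$$
Combining this with Eqs. (A6) and (A8) gives
$$\theta\bar s\le f(\theta)-f(0)\le\theta\bar s+C\theta^2 .$$
Thus $\bar s$ is the right derivative of $f$ at 0, which does not depend on the potentials. ∎

## References

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] S. Risau-Gusman, *Properties of dense partially random graphs*, arXiv:cond-mat/0409722.

[3] N. Rosenzweig and C. E. Porter, Phys. Rev. **120**, 1698 (1960).

[4] V. Oganesyan and D. A. Huse, Phys. Rev. B **75**, 155111 (2007).

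[5] L. Erdős, H.-T. Yau and J. Yin, Adv. Math. **229**, 1435 (2012).

[6] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, *Matrix regularizing effects of Gaussian perturbations*, arXiv:1509.01799.

[7] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Ann. Probab. **33**, 514 (2005).

[8] A. Knowles and J. Yin, *The outliers of a deformed Wigner matrix*, arXiv:1207.5619.

[9] R. Geng, D.-Z. Liu and G. Zou, *Outliers for deformed inhomogeneous random matrices*, arXiv:2407.12182.

[10] B. Bhattacharya, A. Chakrabarty and R. S. Hazra, arXiv:2601.10204.

[11] J. Huang, *Mesoscopic perturbations of large random matrices*, arXiv:1412.4193.

[12] S. Péché, Probab. Theory Relat. Fields **134**, 127 (2006).

[13] B. Landon and H.-T. Yau, Commun. Math. Phys. **355**, 949 (2017).

[14] B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. **346**, 1137 (2019).

[15] G. Cipolloni, L. Erdős and J. Henheik, *On a Rosenzweig-Porter-type model*, arXiv:2607.02446.

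[16] P. Bourgade, L. Erdős and H.-T. Yau, *Universality of general β-ensembles*, arXiv:1104.2272.

[17] T. Leblé and S. Serfaty, Invent. Math. **210**, 645 (2017).

[18] M. Erbar, M. Huesmann and T. Leblé, *The one-dimensional log-gas free energy has a unique minimiser*, arXiv:1812.06929.

[19] B. Maurey, Geom. Funct. Anal. **1**, 188 (1991).

[20] T. Assiotis, *Uniqueness for DLR equations of Sine-β*, arXiv:2609.06832.

[21] S. Chabredier and T. Leblé, arXiv:2611.19271.

[22] T. Tao and V. Vu, Acta Math. **206**, 127 (2011).

[23] A. Knowles and J. Yin, Probab. Theory Relat. Fields **169**, 257 (2017).

[24] B. Landon, P. Lopatto and J. Marcinek, Ann. Probab. **48**, 2894 (2020).
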